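# Positive Semidefinite Fourier Approximation of Additive Gaussian Kernels: Error Floors, Sharp Exponents, and Minimal Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast summation with the non-equispaced fast Fourier transform (NFFT) replaces a kernel by a trigonometric polynomial. We study how accurate this replacement can be if all kernel matrices are to remain positive semidefinite. For a normalized additive Gaussian kernel with length-scale $\ell$, data in a cube of side $D$ and period $L$, the uniform error has a positive floor that no number of Fourier modes removes. For $D\le L\le 2D$ we determine this floor up to a factor that depends only on the maximal window length. For $L\ge 2\max\{D,\ell\}$ we show that, up to such a factor, it equals
$$\Bigl(\frac{D}{c_*L}\Bigr)^{\sigma L^2/\ell^2+O(D^2/\ell^2+\log(L/\ell))},$$
where $\sigma\approx0.277$ and $c_*\approx1.25$ are defined through elliptic integrals. For a fixed kernel and domain, this gives the asymptotically exact minimal period for accuracy $\varepsilon\to0$. It is shorter than the period required by the standard equispaced Fourier approximation by a factor of order $\sqrt{\log\log(1/\varepsilon)}$.

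## 1 Introduction

Kernel ridge regression and Gaussian processes are built on positive semidefinite kernel matrices. Feature maps, sampling and weight-space solvers need this property, and it guarantees that the conjugate gradient method applies for every positive regularization parameter. Since the matrices are large and dense, they are usually approximated. In this paper we determine how much accuracy a Fourier approximation can deliver without losing semidefiniteness.

Wagner, Nestler and Stoll [19] combine NFFT-based fast summation [14] with additive kernels; see also [20]. With $f(r):=\mathrm e^{-r^2/2\ell^2}$, these kernels have the form
$$\kappa(\boldsymbol r)=\sum_{s=1}^P w_s\prod_{j\in\mathcal W_s}f(r_j),\qquad w_s\ge0,\quad \sum_{s=1}^Pw_s=1. \tag{1.1}$$
The feature windows $\mathcal W_s\subset\{1,\dots,d\}$ may overlap and satisfy $1\le|\mathcal W_s|\le d_{\max}$. If the data lie in a cube of side $D$, the kernel has to be approximated on $[-D,D]^d$ by a trigonometric polynomial of some period $L$. The analysis in [19] takes $D=\frac12$ and $L=1$. For fixed $\ell$ and $m$ modes per direction, it bounds the error by $O(1/m)$ for the trivariate Gaussian and its derivative kernel. The signs of the coefficients are not restricted there.

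It is known that the Gaussian, cut off and continued periodically, is never positive semidefinite on the circle. We refer to Wood [23], Gneiting [7] and Da Costa, Mostajeran and Ortega [3], who estimate a negative eigenvalue of an equispaced kernel matrix. The usual remedy is a longer period. Graham et al. [8] give sufficient periods for circulant embedding on a grid. Bachmayr et al. [1] give grid-independent periods for Matérn kernels of finite smoothness.

The closest quantitative result is due to Barnett, Greengard and Rachh [2]. They sample the Fourier transform of the kernel, which yields positive coefficients. By Poisson summation this amounts to replacing $f$ by $\sum_j f(\cdot+jL)$, and their Theorem 2 bounds the resulting aliasing error by a multiple of $\mathrm e^{-(L-D)^2/2\ell^2}$. This leaves open what other nonnegative coefficients can achieve. Gauss quadrature gives very accurate positive approximations [4, 13], but its frequencies are not equispaced.

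Our problem is therefore one of positive quadrature on equispaced nodes. Such rules were studied on an interval by Wilson [22] and Huybrechs [9]. For the Gaussian weight, rules of low order are used in lattice Boltzmann models [17, 18]. Our main tool is a constrained equilibrium measure in the sense of Rakhmanov [15] and Dragnev and Saff [6]. The family of measures we need was found by Douglas and Kazakov [5] and appears in the work of Liechty and Wang [11]. What we add is the condition that selects the member of this family at which positivity breaks down, together with matching estimates on both sides.

In Section 2 we define the error floor and reduce the problem to one variable. Section 3 treats short periods, including the setting analyzed in [19]. Section 4 contains the main result, Theorem 4.3, and Section 5 concludes.

### Main Contributions

- A lower bound in the setting of [19] that holds for every number of modes, every length-scale and every feature arrangement. It is sharp up to a factor depending only on $d_{\max}$ (Theorem 3.1).
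- A threshold at $L=2D$. Poisson summation is optimal up to such a factor for $D\le L\le2D$ and $\ell\le L$. For each fixed kernel structure and $L>2D$, it is exponentially suboptimal as $\ell\to0$ (Theorems 3.1 and 3.2).
- Matching lower and upper bounds for $L\ge2\max\{D,\ell\}$. For fixed $D$ and $\ell$, they determine the logarithm of the floor, which has order $L^2\log L$, up to $O(\log^2L)$ (Theorem 4.3).
- The asymptotically minimal period, and the asymptotic number of normal moments that a lattice distribution can match (Corollaries 4.5 and 4.6).

## 2 Kernel Approximation with Nonnegative Fourier Coefficients

### 2.1 Fourier Theory

Let $p(\boldsymbol r)=\sum_{\boldsymbol k\in\mathcal I}c_{\boldsymbol k}\mathrm e^{2\pi\mathrm i\boldsymbol k^\intercal\boldsymbol r/L}$ with a finite set $\mathcal I\subset\mathbb Z^d$. Then
$$\sum_{i,j}\overline{v_i}\,v_j\,p(\boldsymbol x_i-\boldsymbol x_j)=\sum_{\boldsymbol k\in\mathcal I}c_{\boldsymbol k}\Bigl|\sum_jv_j\mathrm e^{-2\pi\mathrm i\boldsymbol k^\intercal\boldsymbol x_j/L}\Bigr|^2 .$$
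The exponentials are linearly independent on every cube, so suitable points and vectors isolate any single $c_{\boldsymbol k}$. Hence $p$ yields positive semidefinite matrices for all data sets in the cube if and only if all $c_{\boldsymbol k}\ge0$. We define the *error floor*
$$E(L):=\inf\Bigl\{\max_{\boldsymbol r\in[-D,D]^d}|\kappa(\boldsymbol r)-p(\boldsymbol r)|:\ \mathcal I\text{ finite},\ c_{\boldsymbol k}\ge0\Bigr\}.$$
The number of modes is unrestricted, and $p$ need not be additive. We write $E_1(L)$ for the floor of the univariate kernel $f$.

### 2.2 From One Variable to Additive Kernels

A *certificate of strength $\eta>0$* is an even real measure $\mu$ on $[-D,D]$ of total variation at most one such that
$$\hat\mu(k):=\int\mathrm e^{2\pi\mathrm ikr/L}\,\mathrm d\mu(r)\ge0\quad(k\in\mathbb Z),\qquad\hat\mu(0)=0,\qquad\int f\,\mathrm d\mu\le-\eta .$$
Integrating $p-f$ against $\mu$ shows $E_1(L)\ge\eta$. A certificate for a period $jL$, $j\in\mathbb N$, is also one for $L$. The next lemma shows that averaging over many windows does not weaken the obstruction.

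**Lemma 2.1.** *We have $E(L)\le2d_{\max}E_1(L)$. If a certificate of strength $\eta$ exists, then $E(L)\ge\eta/(8d_{\max})$.*

*Proof.* Let $p$ be an admissible univariate approximation with error $\varepsilon<1$. Then $p/p(0)$ is bounded by one and has error at most $2\varepsilon$. Substituting it for $f$ in (1.1) gives an additive approximation with nonnegative coefficients and error at most $2d_{\max}\varepsilon$. For $\varepsilon\ge1$ the zero function suffices.

For the second claim, normalize $\mu$ to total variation one. Put $\theta:=1/(2d_{\max})$ and
$$\mu_0:=(1-\theta)\delta_0+\theta|\mu|,\qquad\mu_1:=\mu_0+\theta\mu .$$
Both are probability measures, and $\hat\mu_1\ge\hat\mu_0\ge1-2\theta\ge0$ on $\mathbb Z$. Thus $\Delta:=\mu_1^{\otimes d}-\mu_0^{\otimes d}$ has total variation at most two, and $\int p\,\mathrm d\Delta\ge0$ for every admissible $p$.

The numbers $A_i:=\int f\,\mathrm d\mu_i$ satisfy $A_0-A_1\ge\theta\eta$ and $A_1\ge1-\theta$. Consequently,
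$$2\|p-\kappa\|_\infty\ge-\int\kappa\,\mathrm d\Delta=\sum_sw_s\bigl(A_0^{|\mathcal W_s|}-A_1^{|\mathcal W_s|}\bigr)\ge\theta\eta(1-\theta)^{d_{\max}-1}\ge\frac{\theta\eta}2 .\qquad\square$$

### 2.3 Scaling the Frequencies

We set
$$n:=\frac{L^2}{\ell^2},\qquad a:=\frac DL,\qquad h:=\frac{2\pi}n,\qquad g(t):=\sqrt{\frac n{2\pi}}\,\mathrm e^{-nt^2/2}.$$
For $x=r/L\in[-a,a]$ and $F_x(t):=\mathrm e^{\mathrm inxt}$ we have
$$\int_{\mathbb R}F_x\,g\,\mathrm dt=f(r),\qquad F_x(kh)=\mathrm e^{2\pi\mathrm ikr/L}. \tag{2.1}$$
So $E_1(L)$ is the least worst-case error for the functions $F_x$ among quadrature rules on $h\mathbb Z$ with nonnegative weights.

Let $F$ be entire of exponential type. Poisson summation gives $\sum_{t\in h\mathbb Z}hg(t)F(t)=\sum_{j\in\mathbb Z}\int Fg\,\mathrm e^{\mathrm ijnt}\,\mathrm dt$. For $b>0$ we shift the integrals with $\pm j>0$ to the line $\operatorname{Im}z=\pm b$ and sum the geometric series. This yields
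$$\int_{\mathbb R}Fg\,\mathrm dt=\sum_{t\in h\mathbb Z}hg(t)F(t)+\int F\,\mathrm d\tau_b,\qquad \mathrm d\tau_b:=-\frac{g(z)\,\mathrm e^{\pm\mathrm inz}}{1-\mathrm e^{\pm\mathrm inz}}\,\mathrm du\quad(z=u\pm\mathrm ib). \tag{2.2}$$
The measure $\tau_b$ is symmetric under conjugation. For $nb\ge1$ it satisfies
$$\mathrm d|\tau_b|\le\sqrt n\,\mathrm e^{-n(\operatorname{Re}(z^2)/2+b)}\,\mathrm du. \tag{2.3}$$
We also need that, for $R>0$ and the principal root,
$$\operatorname{Re}\sqrt{R^2-z^2}\ge|\operatorname{Im}z|,\quad\text{strictly if }z\notin\mathbb R. \tag{2.4}$$
This follows from $2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w$ and the triangle inequality.

## 3 Fourier Error Estimates for Short Periods

### 3.1 Periods up to Twice the Side Length

**Theorem 3.1.** *Let $D\le L\le2D$ and $\ell>0$. Then*
$$\frac{\Theta}{48000\,d_{\max}}\le E(L)\le16\,d_{\max}\Theta,\qquad\text{where}\quad\Theta:=\frac{\mathrm e^{-(L-D)^2/2\ell^2}}{1+\ell^2/L^2}.$$

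*Proof.* By scaling we may take $L=1$. The function $\sum_jf(\cdot+j)$ has positive, summable Fourier coefficients. For $\ell\le1$ its error on $[-D,D]$ is at most $2f(1-D)\sum_{j\ge0}\mathrm e^{-j^2/2}\le8\Theta$. For $\ell>1$ the constant $1$ has error at most $1/(2\ell^2)\le8\Theta$. Lemma 2.1 gives the upper bound.

For the lower bound, let $k\ge1+\ell^{-2}$ be even and put $X:=4\pi^2k^2\ell^2$. Then $X\ge16\pi^2$ and $X\ge4\pi^2/\ell^2$. We evaluate $\gamma_k:=\int_{-1/2}^{1/2}f(r)\mathrm e^{2\pi\mathrm ikr}\,\mathrm dr$ along the other three sides of the rectangle of height $2\pi k\ell^2$ and obtain
$$\gamma_k=\mathrm e^{-X/2}\int_{-1/2}^{1/2}f\,\mathrm dr-2f(\tfrac12)\int_0^{2\pi k\ell^2}\mathrm e^{y^2/2\ell^2-2\pi ky}\sin\frac y{2\ell^2}\,\mathrm dy .$$
The exponential in the last integral lies between $\mathrm e^{-2\pi ky}$ and $\mathrm e^{-\pi ky}$. Since $\sin v\ge v-v^3/6$ for $v\ge0$, that integral is at least
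$$\frac1{2X}\Bigl(1-(1+X)\mathrm e^{-X}-\frac1{\pi^2k^2\ell^4}\Bigr)\ge\frac3{8X}.$$
Moreover, $\mathrm e^{-X/4}\le\min\{f(\frac12),1/(4X)\}$. Hence $\gamma_k\le-f(\frac12)/(2X)$.

We collect these negative coefficients with a Fejér kernel. Let $J:=\lceil(1+\ell^{-2})/2\rceil\le1+\ell^{-2}$ and
$$\mathrm d\mu:=\cos(8\pi Jr)\sum_{|j|<J}\Bigl(1-\frac{|j|}J\Bigr)\mathrm e^{4\pi\mathrm ijr}\,\mathrm dr\quad\text{on }[-\tfrac12,\tfrac12]\subset[-D,D].$$
This measure has total variation at most one. Its Fourier coefficients are nonnegative and vanish unless $k$ is even with $2J<|k|<6J$. Furthermore,
$$\int f\,\mathrm d\mu=\sum_{|j|<J}\Bigl(1-\frac{|j|}J\Bigr)\gamma_{4J+2j}\le-\frac{f(\frac12)}{288\pi^2J\ell^2}\le-\frac{f(D)}{3000(1+\ell^2)}.$$
If $f(D)\ge f(1-D)/2$, this is a certificate of strength $\Theta/6000$.

Otherwise we use $\frac14(\delta_D+\delta_{-D}-\delta_{1-D}-\delta_{D-1})$. All its Fourier coefficients vanish, and it has strength $f(1-D)/4$. In both cases Lemma 2.1 gives the claim. $\square$

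For $D=\frac12$ and $L=1$, as in [19], the floor thus has order $\mathrm e^{-1/8\ell^2}/(1+\ell^2)$. Every trigonometric approximation that is more accurate than the floor has an indefinite kernel matrix for some data set.

The effect is larger than our unoptimized constants suggest. In this setting, $\frac14(\delta_0-\delta_{1/4}-\delta_{-1/4})+\frac18(\delta_{1/2}+\delta_{-1/2})$ has Fourier coefficients in $\{0,1\}$. It shows that $E_1(1)>0.039$ for $\ell=\frac12$.

### 3.2 The Threshold at $L=2D$

The error of $\sum_jf(\cdot+jL)$ at $r=D$ is at least $\mathrm e^{-(L-D)^2/2\ell^2}$. This can be beaten as soon as $L>2D$. The proof uses the sampling theorem with a window function, a technique going back to Knab [10] and others.

**Theorem 3.2.** *For fixed $L>2D$ there are $c,\ell_0>0$ such that*
$$E(L)\le2d_{\max}\,\mathrm e^{-c/\ell^2}\,\mathrm e^{-(L-D)^2/2\ell^2}\qquad\text{for all }\ell\le\ell_0 .$$

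*Proof.* Constants in this proof depend on $a$, and $n$ is large. Put $\delta:=\frac12-a$, $b:=1-a$ and
$$X(z):=\sqrt{\tfrac1{64}-z^2},\qquad B(z):=\frac{\sinh(\delta nX(z))}{\delta nX(z)}.$$
For $|x|\le a$, the entire function $F_xB$ has type at most $n/2$ and is square integrable on $\mathbb R$. With $\operatorname{sinc}w:=\sin(w)/w$, the sampling theorem [12] gives
$$F_x(z)B(z)=\sum_{t\in h\mathbb Z}F_x(t)B(t)\operatorname{sinc}\frac{n(z-t)}2 .$$
Inserting this into (2.2), we get
$$\int F_xg\,\mathrm dt=\sum_{t\in h\mathbb Z}\bigl(hg(t)+B(t)e_t\bigr)F_x(t),\qquad e_t:=\int\frac{\operatorname{sinc}(n(z-t)/2)}{B(z)}\,\mathrm d\tau_b(z)\in\mathbb R .$$
For $z=u\pm\mathrm ib$, Parseval's identity bounds the $\ell_2$-norm of the sinc values by $\mathrm e^{nb/2}$. Also $|B|\ge\mathrm e^{\delta n\operatorname{Re}X}/(4\delta n|X|)$. From (2.3), (2.4) and $b=\frac12+\delta$ we obtain
$$\|(e_t)\|_2\le Cn^{3/2}\int_{\mathbb R}(1+|u|)\,\mathrm e^{-n[b^2/2+u^2/2+\delta(\operatorname{Re}X(u+\mathrm ib)-b)]}\,\mathrm du\le\mathrm e^{-n(b^2/2+c')}$$
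for some $c'>0$. This also justifies the interchange of sum and integral.

For $|t|\le\frac18$ we have $|B(t)e_t|\le\mathrm e^{n/16-n/8}\le hg(t)$, so these weights are nonnegative. For $|t|>\frac18$ we drop the correction $B(t)e_t$. There $|B|\le\min\{1,1/(\delta n|X|)\}$, so by the Cauchy–Schwarz inequality the resulting error is at most $C\sqrt n\,\mathrm e^{-n(b^2/2+c')}$. The remaining weights are nonnegative and summable. Since $nb^2=(L-D)^2/\ell^2$, truncation and Lemma 2.1 finish the proof. $\square$

## 4 Fourier Error Estimates for Long Periods

Positivity fails when the contour term in (2.2) can outweigh the lattice sum. We first find the polynomial degree at which this happens. Then we turn polynomials of this degree into a certificate and into a quadrature rule. From now on $C$ and $c$ denote positive absolute constants that may change from line to line.

### 4.1 The Critical Equilibrium Measure

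For $q\in(0,1)$, let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kind with modulus $q$. We set
$$\beta:=\frac{\mathbf K}\pi,\qquad\alpha:=q\beta,\qquad\zeta^2:=\beta^2\Bigl(1-\frac{\mathbf E}{\mathbf K}\Bigr),\qquad\sigma:=\frac{\alpha^2+\beta^2}2-\zeta^2 .$$
Since $(1-q^2)\mathbf K<\mathbf E<\mathbf K$, we have $0<\zeta^2<\alpha^2$ and $\sigma>0$. We define $y_0>0$ and $c_*$ by
$$\int_0^{y_0}\frac{(y^2+\zeta^2)\,\mathrm dy}{\sqrt{(y^2+\alpha^2)(y^2+\beta^2)}}=\frac12,\qquad c_*:=\frac{4\sigma}{\sqrt{\beta^2-\alpha^2}}\exp\Bigl(-\frac{\alpha^2+\beta^2}{4\sigma}\Bigr), \tag{4.1}$$
and put $\lambda:=\sigma\log(\mathrm ec_*/(2\sigma))$. The modulus is selected by the equation
$$\sigma\operatorname{arcosh}\frac{2y_0^2+\alpha^2+\beta^2}{\beta^2-\alpha^2}=\sqrt{(y_0^2+\alpha^2)(y_0^2+\beta^2)}. \tag{4.2}$$

**Lemma 4.1.** *Equation (4.2) has a solution $q\in(0,1)$. For every solution there is an even density $\rho$ on $[-\beta,\beta]$ of mass $\sigma$, with $0\le\rho\le\frac1{2\pi}$ and $\rho=\frac1{2\pi}$ on $[-\alpha,\alpha]$, such that*
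$$\varphi(z):=\int\log|z-t|\,\rho(t)\,\mathrm dt+\lambda-\tfrac12\operatorname{Re}(z^2)$$
*is locally Lipschitz and has the following properties.*

1. *For real $t$, we have $\varphi(t)\ge0$ if $|t|\le\beta$, $\varphi(t)\le0$ if $|t|\ge\alpha$, and $\varphi(t)<0$ if $|t|>\beta$.*
2. *For $y>0$, the value $\varphi(u+\mathrm iy)$ is strictly decreasing in $|u|$.*
3. *The function $y\mapsto\varphi(\mathrm iy)-y$ has positive second derivative on $(0,\infty)$ and attains its minimum $0$ at $y_0$.*

*Proof.* Let $q$ be arbitrary at first. In the upper half-plane let $Y(z):=\sqrt{(z^2-\alpha^2)(z^2-\beta^2)}\sim z^2$ and
$$G(z):=-\int_\beta^z\frac{w^2-\zeta^2}{Y(w)}\,\mathrm dw .$$
The function $G$ is continuous up to the real axis. With primes denoting the complementary modulus, the standard evaluations and Legendre's relation give
$$\int_0^\alpha\frac{t^2-\zeta^2}{|Y|}\,\mathrm dt=\beta(\mathbf K-\mathbf E)-\frac{\zeta^2\mathbf K}\beta=0,\qquad\int_\alpha^\beta\frac{t^2-\zeta^2}{|Y|}\,\mathrm dt=\beta\mathbf E'-\frac{\zeta^2\mathbf K'}\beta=\frac12 .$$
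We have $Y=\mathrm i|Y|$ on $(\alpha,\beta)$, and $Y=-|Y|$ on $(0,\alpha)$ and on the imaginary axis. Hence $G$ behaves as follows on the boundary of the first quadrant.

- On $(\beta,\infty)$ it is negative.
- On $[\alpha,\beta]$ it moves monotonically along the imaginary axis from $-\mathrm i/2$ to $0$.
- On $[0,\alpha]$ we have $\operatorname{Im}G=-\frac12$ and $\operatorname{Re}G(t)=\int_0^t(v^2-\zeta^2)|Y(v)|^{-1}\mathrm dv\le0$.
- For $y>0$ we have $G(\mathrm iy)=-\mathrm i\bigl(\frac12+\int_0^y(v^2+\zeta^2)|Y(\mathrm iv)|^{-1}\mathrm dv\bigr)$.

In particular, $G(-\bar z)=-\overline{G(z)}$. At infinity $G(z)=-z+\sigma/z+O(z^{-3})$, because the constant term must be both real and imaginary. Put $\rho:=-\operatorname{Im}G/\pi$ on $\mathbb R$. Reflection and Cauchy's formula give $G(z)+z=\int\rho(t)(z-t)^{-1}\mathrm dt$, so $\rho$ has the stated properties.

Differentiation verifies that
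$$\int_\beta^zG\,\mathrm dw=zG(z)+\frac{Y(z)}2+\frac\sigma2\log\frac{2z^2-\alpha^2-\beta^2+2Y(z)}{\beta^2-\alpha^2}. \tag{4.3}$$
At infinity this equals $-z^2/2+\sigma\log z+\lambda+o(1)$. Therefore $\varphi$ is the real part of (4.3), and the list above gives property 1.

The harmonic function $\partial_u\varphi=\operatorname{Re}G$ is bounded above in the first quadrant and nonpositive on its boundary. The maximum principle gives property 2.

By the last item of the list and (4.1), $\varphi(\mathrm iy)-y$ has slope $-\frac12$ at $0+$, second derivative in $(0,1]$, and its minimum $V(q)$ at $y_0$. Since $G(\mathrm iy_0)=-\mathrm i$, formula (4.3) shows that $2V(q)$ is the left side of (4.2) minus the right side. It remains to show that this continuous function changes sign.

As $q\to0$ we have $\beta\to\frac12$ and $\varphi(0)\le\pi\alpha^3/(2\sqrt{\beta^2-\alpha^2})\to0$. Taking $y=\frac12$ gives $V\le\varphi(0)-\frac18<0$.

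As $q\to1$ we have $\beta\to\infty$. From $|\mathrm iy-t|\ge|t|$ and $\varphi(\beta)=0$ we get
$$V\ge\varphi(0)-\frac12=\frac{\beta^2-1}2+\int\log\frac{|t|}{|\beta-t|}\,\rho(t)\,\mathrm dt\ge\frac{\beta^2-1}2-C\beta>0.\qquad\square$$

We fix a solution of (4.2). Theorem 4.3 will imply that $\sigma$ and $c_*$ do not depend on this choice. Numerically,
$$q\approx0.967,\qquad\beta\approx0.885,\qquad y_0\approx0.720,\qquad\sigma\approx0.277,\qquad c_*\approx1.25 .$$
These decimal values are not used in any proof.

### 4.2 Selection of the Frequencies

**Lemma 4.2.** *For large $n$ there is a symmetric set $S\subset h\mathbb Z\cap[-\beta-2h,\beta+2h]$ of odd cardinality $M=\sigma n+O(1)$ such that $\omega(z):=\mathrm e^{n\lambda}\prod_{t\in S}(z-t)$ has the following properties.*

1. *We have $\varphi\ge-C/n$ on $S$ and $\varphi\le C/n$ on $h\mathbb Z\setminus S$.*
2. *We have $t\omega(t)\ge0$ on $h\mathbb Z$ and $\mathrm iy\,\omega(\mathrm iy)<0$ for $y>0$.*
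3. *If $z\in h\mathbb Z\setminus S$ or $|\operatorname{Im}z|\ge h$, then*
$$\bigl|\log|\omega(z)|-n\varphi(z)-\tfrac n2\operatorname{Re}(z^2)\bigr|\le C\log(n+|z|). \tag{4.4}$$
*For $z\in S$ the same holds with $\omega'$ in place of $\omega$.*

*Proof.* Let $m_j:=\lfloor\frac n2\int_0^{2jh}\rho\,\mathrm dt\rfloor$. Since $\rho\le\frac1{2\pi}$, we have $m_j-m_{j-1}\in\{0,1\}$. Let $S$ consist of $0$ and the points $\pm(2j-1)h$, $\pm2jh$ for all $j\ge1$ with $m_j>m_{j-1}$.

Every $j$ with $2jh\le\alpha$ is selected, and no $j$ with $2(j-1)h\ge\beta$ is. Together with Lemma 4.1, this gives the location of $S$ and property 1. The positive nodes come in adjacent pairs, which gives property 2.

The counting function of $S$ differs from the distribution function of $n\rho$ by $O(1)$. On $[-2\beta,2\beta]$, the function $v_z(t):=\log\max\{|z-t|,h\}$ has maximum norm and variation $O(\log(n+|z|))$. Integration by parts yields
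$$\sum_{t\in S}v_z(t)=n\int v_z\rho\,\mathrm dt+O(\log(n+|z|)).$$
Replacing $v_z(t)$ by $\log|z-t|$ changes the right side by at most $2$. The left side equals $\log|\omega(z)|-n\lambda$ for the points $z\notin S$ in question, and $\log(h|\omega'(z)|)-n\lambda$ for $z\in S$. $\square$

### 4.3 Gaussian Kernel

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every kernel (1.1) and all $L\ge2\max\{D,\ell\}$,*
$$\Bigl|\log\frac1{E(L)}-\sigma\frac{L^2}{\ell^2}\log\frac{c_*L}D\Bigr|\le C\Bigl(\frac{D^2}{\ell^2}+\log\frac L\ell\Bigr)\log\frac LD+\log(8d_{\max}).$$
*If $L\ge C\max\{D,\ell\}$, the resulting upper bound on $E(L)$ is achieved by an additive trigonometric polynomial with the same windows and with frequencies $\|\boldsymbol k\|_\infty\le\beta L^2/(\pi\ell^2)$.*

*Proof.* Put $\varepsilon_0:=(a/c_*)^{\sigma n}$ and $\Lambda:=a^2n+\log n$. By Lemma 2.1 it suffices to find a certificate of strength $\varepsilon_0a^{C\Lambda}$ and to show $E_1(L)\le\varepsilon_0a^{-C\Lambda}$.

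In Steps 1–4 we assume $n\ge n_0$ and $a\le a_0$. A large absolute constant $C_1$ is chosen first, and then $n_0$ and $a_0$. The constants $C$ and $c$ within these steps do not depend on $C_1$.

*Step 1: a function that is nonnegative on the lattice but has negative mean.* Let $J:=\lceil C_1\log n\rceil$ and
$$Q(z):=z(z^2-h^2)\,\omega(z)\,(1-z^2/\beta^2)^{2J}.$$
This polynomial is even, vanishes at $0$, is nonnegative on $h\mathbb Z$ and is positive at $\mathrm iy$ for $y>0$. We write its degree as $2\nu-2$, so that $2\nu=\sigma n+O(J)$. With the Bessel function $\mathcal J_\nu$ we define
$$H(z):=\Bigl(\nu!\Bigl(\frac4{anz}\Bigr)^{\nu}\mathcal J_\nu\Bigl(\frac{anz}2\Bigr)\Bigr)^2,\qquad F:=QH .$$

We use the following classical facts [21]. The function $\nu!(2/z)^\nu\mathcal J_\nu(z)=\prod_i(1-z^2/j_{\nu,i}^2)$ has exponential type one. Both this function and $\mathcal J_\nu$ are bounded by one on $\mathbb R$. The zeros satisfy $j_{\nu,i}>\nu$ and $\sum_ij_{\nu,i}^{-2}=1/(4\nu+4)$.

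It follows that $F$ has type $an$, that $0\le H\le1$ on $\mathbb R$, and that $H(\mathrm iy)\ge1$. Moreover, $\log|H(z)|\le Ca^2n|z|^2$ everywhere, and $\log|H(z)|\ge-Ca^2n$ for $|z|\le2y_0$.

We estimate both terms in (2.2). The function $F$ vanishes on $S$. At the other lattice points, (4.4) gives
$$hg(t)F(t)\le(n+|t|)^C\,\mathrm e^{n\varphi(t)}(1-t^2/\beta^2)^{2J}.$$
For $|t|\le\sqrt2\beta$ the last two factors are bounded. For larger $|t|$ we have $\varphi(t)\le-ct^2$, while the last factor is at most $\mathrm e^{2Jt^2/\beta^2}$. Hence the lattice sum is at most $n^C$.

For the contour term, let $A(z):=F(z)\mathrm e^{-nz^2/2+\mathrm inz}$ and $\delta:=a^2+J/n$. The number $\delta$ can be made as small as we wish. In the strip $|\operatorname{Im}z-y_0|\le y_0/2$, (4.4) gives
$$\tfrac1n\log|A(z)|\le\varphi(z)-\operatorname{Im}z+C\delta(1+|z|^2). \tag{4.5}$$
In the disc $|z-\mathrm iy_0|\le y_0/2$, the function $A$ has no zeros and $\frac1n\log|A|=\varphi-\operatorname{Im}z+O(\delta)$. Write $A=\mathrm e^{n\psi}$ there, with $\psi$ real on the imaginary axis. By the Schwarz integral formula, the derivatives of $\operatorname{Re}\psi$ up to order three differ from those of $\varphi-\operatorname{Im}z$ by $O(\delta)$ on the concentric disc of half the radius.

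By property 3 of Lemma 4.1, $y\mapsto\psi(\mathrm iy)$ therefore has a critical point $y_1=y_0+O(\delta)$, and
$$\psi(u+\mathrm iy_1)=\psi(\mathrm iy_1)-\tfrac12\xi u^2+O(|u|^3),\qquad c\le\xi\le C.$$
Choose an absolute $u_0>0$ such that the remainder has modulus at most $\xi u^2/4$ for $|u|\le u_0$. For $|u|\ge u_0$ we have $\varphi(u+\mathrm iy_1)-y_1\le-c(1+u^2)$. This follows from properties 2 and 3 of Lemma 4.1, continuity, and the quadratic decay of $\varphi$ along horizontal lines. By (4.5), $|A|\le\mathrm e^{-cn(1+u^2)}$ on this part of the line.

Since $F$ is even, Laplace's method now gives
$$\int F\,\mathrm d\tau_{y_1}=-2\sqrt{\frac n{2\pi}}\int_{\mathbb R}\frac{A(u+\mathrm iy_1)\,\mathrm du}{1-\mathrm e^{\mathrm inu-ny_1}}=-2A(\mathrm iy_1)\bigl(\xi^{-1/2}+O(n^{-1/2})\bigr)+O(\mathrm e^{-cn}).$$
From $\varphi(\mathrm iy_1)\ge y_1$ and $H(\mathrm iy_1)\ge1$ we get
$$A(\mathrm iy_1)\ge n^{-C}(1+y_1^2/\beta^2)^{2J}\ge n^{-C}\mathrm e^{cJ}.$$
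For sufficiently large $C_1$, (2.2) thus yields
$$\int_{\mathbb R}Fg\,\mathrm dt\le n^C-n^{-C}\mathrm e^{cJ}\le-1. \tag{4.6}$$

*Step 2: the certificate.* The zeros of $Q$ are real, symmetric and contained in $[-2\beta,2\beta]$. For real $t$ we therefore have
$$|Q(t)|\le\mathrm e^{n\lambda}\beta^{-4J}\max\{|t|,2\beta\}^{2\nu-2},\qquad H(t)\le\min\{1,B|t|^{-2\nu}\},$$
where $B:=(\nu!)^2(4/(an))^{2\nu}$. For small $a$ we have $B\ge(2\beta)^{2\nu}$. Stirling's formula and $2\nu=\sigma n+O(J)$ give
$$\mathrm e^{n\lambda}B\le\Bigl(\frac{\mathrm ec_*}{2\sigma}\Bigr)^{\sigma n}\Bigl(\frac{2\sigma}{\mathrm ea}\Bigr)^{\sigma n}a^{-CJ}=\varepsilon_0^{-1}a^{-CJ}.$$
Hence $|F(t)|\le\varepsilon_0^{-1}a^{-CJ}/(1+t^2)$ on $\mathbb R$. By the Paley–Wiener theorem [16],
$$F(t)=\int_{-a}^a\mathrm e^{\mathrm inxt}v(x)\,\mathrm dx,\qquad v(x):=\frac n{2\pi}\int_{\mathbb R}F(t)\mathrm e^{-\mathrm inxt}\,\mathrm dt .$$
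The function $v$ is real and even, and $\|v\|_1\le\varepsilon_0^{-1}a^{-CJ}$.

Let $\mu$ be the image of $v\,\mathrm dx/\|v\|_1$ under $r=Lx$. By (2.1) and (4.6), $\hat\mu(k)=F(kh)/\|v\|_1$ and $\int f\,\mathrm d\mu\le-1/\|v\|_1$. So $\mu$ is a certificate of strength $\varepsilon_0a^{CJ}$.

*Step 3: an interpolation formula.* For the upper bound we redefine
$$J:=\lceil C_1\Lambda\rceil,\qquad\nu:=M-J-3\ge\frac{\sigma n}2,\qquad R:=\frac\nu{an}\ge\frac\sigma{2a}.$$
We now let $F$ be any entire function with
$$|F(w)|\le(1+|w|^2)\,\mathrm e^{an|\operatorname{Im}w|}. \tag{4.7}$$
This includes all $F_x$ with $|x|\le a$. Let $T(z):=T_J(2z/(3\beta))$, where $T_J$ is the Chebyshev polynomial. On the plane slit along $(-\infty,-R]\cup[R,\infty)$ we put
$$\chi(w):=\sqrt{1-w^2/R^2},\qquad H:=\Bigl(\frac{2\mathrm e^{\chi-1}}{1+\chi}\Bigr)^\nu,\qquad Z:=\frac{FT}{H\omega}.$$
The new $H$ is a zero-free analogue of the Bessel factor in Step 1, modeled on Debye's asymptotics [21]. For $|w|\le R/2$ it satisfies $\bigl|\log|H(w)|\bigr|\le Ca^2n|w|^2$.

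By (2.4) we have $an|\operatorname{Im}w|\le\nu\operatorname{Re}\chi$, and hence
$$|F/H|\le(1+|w|^2)\,(\mathrm e\,|1+\chi|/2)^\nu .$$
Since $2+J+\nu-M=-1$, this shows $Z(w)=O(1/|w|)$ at infinity. On the slits we have $|1+\chi|=|w|/R$ and $|T(w)|\le(C|w|)^J$. By the symmetry of $S$, we also have $|\omega(w)|\ge\mathrm e^{n\lambda-Ca^2n}|w|^M$ there. Using $\nu=\sigma n+O(J)$, we obtain on the slits
$$|Z(w)|\le C^J\mathrm e^{-n\lambda}\Bigl(\frac{\mathrm ean}{2\nu}\Bigr)^\nu\frac1{|w|}\le\frac{\varepsilon_0a^{-CJ}}{|w|}.$$

We apply the residue theorem to $Z(w)/(w-z)$ and push the contour onto the slits. For $|z|\le R/2$ with $z\notin[-\frac32\beta,\frac32\beta]$, this gives
$$\Bigl|F(z)-\sum_{t\in S}F(t)b_t(z)\Bigr|\le\varepsilon_0a^{-CJ}\Bigl|\frac{\omega H}T(z)\Bigr|,\qquad b_t(z):=\frac{\omega(z)H(z)\,T(t)}{(z-t)\,T(z)\,\omega'(t)H(t)}. \tag{4.8}$$

*Step 4: the nonnegative weights.* Let $\Gamma$ consist of the lines $\operatorname{Im}z=\pm y_0$ and the lattice points with $|t|>2\beta$. Let $\tau$ be $\tau_{y_0}$ plus the masses $hg(t)$ at these points. Then (2.2) reads
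$$\int Fg\,\mathrm dt=\sum_{t\in h\mathbb Z,\ |t|\le2\beta}hg(t)F(t)+\int_\Gamma F\,\mathrm d\tau .$$

By Lemma 4.1, $\varphi(z)-|\operatorname{Im}z|\le0$ on $\Gamma$. Outside a fixed disc, this quantity is at most $-|z|^2/4$ on $\Gamma$. Since $\Gamma$ has positive distance from $[-\frac32\beta,\frac32\beta]$, we also have $|T|\ge\mathrm e^{cJ}$ there. For $\Gamma_0:=\Gamma\cap\{|z|\le R/2\}$ and small $a$, (2.3) and (4.4) therefore give
$$\int_{\Gamma_0}\Bigl|\frac{\omega H}T\Bigr|\,\mathrm d|\tau|\le\mathrm e^{C\Lambda-cJ}. \tag{4.9}$$

For $t\in S$ we have $|T(t)|\le1$, $|H(t)|\ge\mathrm e^{-C\Lambda}$ and $\operatorname{dist}(t,\Gamma)\ge c$. Lemma 4.2 gives $1/|\omega'(t)|\le n^Chg(t)$. For sufficiently large $C_1$, the real numbers $e_t:=\int_{\Gamma_0}b_t\,\mathrm d\tau$ thus satisfy
$$|e_t|\le\mathrm e^{C\Lambda-cJ}hg(t)\le hg(t).$$
We put $e_t:=0$ for $t\notin S$ and
$$c_k:=hg(kh)+e_{kh}\ge0\qquad\text{for }|k|\le2\beta/h=\beta n/\pi .$$

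By (4.8) and (4.9), replacing $\int_{\Gamma_0}F\,\mathrm d\tau$ by $\sum_te_tF(t)$ costs at most $\varepsilon_0a^{-CJ}$. By (2.3) and (4.7), the integral over $\Gamma\setminus\Gamma_0$ is at most $\mathrm e^{-cn/a^2}\le\varepsilon_0$ in modulus. Altogether,
$$\Bigl|\int Fg\,\mathrm dt-\sum_kc_kF(kh)\Bigr|\le\varepsilon_0a^{-CJ}. \tag{4.10}$$
Taking $F=F_x$ bounds $E_1(L)$ as required. The construction in Lemma 2.1 preserves the windows and the range of frequencies.

*Step 5: the remaining parameters.* Let $a\le\frac12$ and $n\ge4$, with $a>a_0$ or $n<n_0$. Then $n\le C\Lambda$, so $|\log\varepsilon_0|\le C\Lambda\log(1/a)$. The upper bound follows from $E_1\le1$.

For a sufficiently large absolute integer $j$, Steps 1 and 2 apply to the period $jL$. They give a certificate of strength $a^{Cn}\ge a^{C\Lambda}$, which is also a certificate for $L$. $\square$

Passing to a multiple of the period in the same way shows that $E(L)>0$ for all $L,D,\ell>0$.

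### 4.4 Derivative Gaussian Kernel

**Remark 4.4.** The weights of Step 4 also serve the derivative kernel of [19]. We have
$$\frac{r^2}{2\ell^2}f(r)=\frac{f(r)+\ell^2f''(r)}2=\int\frac{1-nt^2}2F_x(t)g(t)\,\mathrm dt,$$
and $(1-nw^2)F_x(w)/(2n)$ satisfies (4.7). Let $\varepsilon$ denote the right side of (4.10). Then the coefficients $\frac12(1-4\pi^2k^2/n)c_k$ approximate the univariate derivative kernel with error at most $n\varepsilon$, which is a bound of the same form as $\varepsilon$.

For a window of length $d_s$, the product rule gives the coefficients $\frac12(d_s-4\pi^2\|\boldsymbol k\|_2^2/n)\prod_jc_{k_j}$, with error at most $d_s((1+n\varepsilon)^{d_s}-1)$. No additional frequencies are needed.

### 4.5 Comparison with Known Error Estimates

**Corollary 4.5.** *Fix $D$ and the kernel (1.1). As $\varepsilon\to0$,*
$$\inf\{L>0:E(L)\le\varepsilon\}=(1+o(1))\,\ell\sqrt{\frac{2\log(1/\varepsilon)}{\sigma\log\log(1/\varepsilon)}}.$$
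*At a period of this asymptotic size, accuracy $\varepsilon$ is achieved with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ modes per direction in each window.*

*Proof.* Theorem 4.3 gives $\log(1/E(L))\sim\sigma\ell^{-2}L^2\log L$ as $L\to\infty$, and this rate is achieved with $O(L^2/\ell^2)$ modes per direction. Since $E(L)\ge E(jL)$ for $j\in\mathbb N$, the floor is bounded away from zero on bounded sets of periods. Inverting the asymptotic relation gives the claim. $\square$

In comparison, the rule in [2, Corollary 3] uses $L\sim\ell\sqrt{2\log(1/\varepsilon)}$ and a number of modes of order $\log(1/\varepsilon)$. Corollary 4.5 improves both orders, and no choice of nonnegative coefficients improves the leading constant of its period.

The constant $\sigma$ also has a meaning for lattice quadrature.

**Corollary 4.6.** *Let $N(h_0)$ be the largest $N$ for which a probability measure on $h_0\mathbb Z$ has the same moments as the standard normal distribution up to order $N$. As $h_0\to0$,*
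$$N(h_0)=\frac{4\pi^2\sigma}{h_0^2}+O\Bigl(\log\frac1{h_0}\Bigr).$$

*Proof.* We rescale to the density $g$ with $n=4\pi^2/h_0^2$ and repeat the proof of Theorem 4.3 with $a=0$ and $H=1$.

Step 1 gives a polynomial of degree $\sigma n+O(\log n)$ that is nonnegative on the lattice and has negative Gaussian mean. This proves the upper bound.

For a polynomial $F$ of degree less than $M-J$, Lagrange interpolation of $FT$ gives $F=\sum_{t\in S}F(t)b_t$ exactly. Step 4 with $\Gamma_0=\Gamma$ then gives nonnegative weights that integrate all such polynomials exactly. $\square$

## 5 Conclusion

We have shown that the convergence proved in [19] cannot be retained at a fixed period if all kernel matrices are to stay positive semidefinite. The resulting error floor depends on the feature arrangement only through a factor controlled by the maximal window length. We determined it up to such a factor for $D\le L\le2D$. For a fixed kernel and domain and growing period, we determined the two leading terms of its logarithm.

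Our lower bounds concern the uniform error on the whole cube. They do not prevent a regularized matrix from being positive definite on a particular data set. For a fixed ratio $L/D>2$ and $\ell\to0$, Theorems 3.2 and 4.3 show that $\log(1/E(L))$ has order $\ell^{-2}$ and exceeds the exponent of Poisson summation, but they do not identify the exact constant. We have also not studied the floating-point stability of the weights.
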